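\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\J}{\mathbb{J}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\BC}{\mathcal{B}}
\newcommand{\COP}{\mathrm{COP}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof That Non-Intersecting Quadratic Constraints
Preserve Exact Convex Relaxations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Exactness of a convex relaxation of a quadratically constrained quadratic
program (QCQP) means that one of its optimal solutions has rank $1$.
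Kojima, Kim and Arima proved that exactness survives the addition of finitely
many non-intersecting quadratic inequalities, provided that the new relaxation
has an optimal solution with Karush-Kuhn-Tucker multipliers. We give a short,
self-contained proof of their theorem. It uses the convexity of one sublevel
set and the diagonalization of one symmetric matrix, and needs neither duality
nor an iterative rank-$1$ decomposition. The same proof shows that the
multipliers need not exist and that infinitely many inequalities may be added.
\end{abstract}

\section{Introduction}

A quadratically constrained quadratic program (QCQP) in a vector $x$ is a
problem with a linear objective and linear constraints in the matrix $X=xx^T$.
Dropping the rank restriction on $X$ gives a convex relaxation. Depending on
the cone in which $X$ is kept, this is the semidefinite programming (SDP),
doubly nonnegative (DNN) or completely positive (CPP) relaxation. We call a
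relaxation \emph{solvable} when its minimum is attained, and \emph{exact} when
its minimum is attained at a rank-$1$ matrix.

\medskip

This paper concerns the main theorem of Kojima, Kim and Arima
\cite[Theorem~3.1]{KKA}, which covers all three relaxations. The theorem starts
from a relaxation that is exact whenever it is solvable (condition (C1)), and
adds finitely many inequalities obeying non-intersecting quadratic constraint
(NIQC) conditions (C2) and (C3). It concludes that the new relaxation is exact
if the Karush-Kuhn-Tucker (KKT) condition holds at one of its optimal solutions
(condition (C4)).

\medskip

Results of this type go back to Yang, Anstreicher and Burer \cite{YAB}, who
showed that a tight SDP relaxation stays tight when non-intersecting
ellipsoidal hollows are removed from a bounded feasible region. Joyce and Yang
\cite{JY} described the lifted closed convex hull for more general
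non-intersecting constraints. Related conditions under which a cone is
generated by its rank-$1$ elements appear in \cite{AKW,AKK1,AKK2}, and
\cite{AKK2} allows infinitely many constraints. Hull results of this kind treat
all objective functions at once, whereas (C1) refers to a single one. The first
version \cite{KKAv1} of \cite{KKA} states the SDP case with solvability in place
of (C4). It requires finitely many constraints and a positive semidefinite
normalizing matrix $H$, and relies on a duality theorem. The proof in
\cite{KKA} is the only earlier proof of the general theorem that we know.

\medskip

Our contributions are the following.
\begin{itemize}
\item We prove the theorem by a short primal argument. The only result used
without proof is the spectral theorem for real symmetric matrices.
\item With no extra work, the argument replaces (C4) by solvability and admits
any set of added inequalities, for all the cones and all the matrices $H$
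allowed in \cite{KKA}.
\end{itemize}

\subsection*{Outline of the paper}

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:main} states the
theorem, compares our argument with earlier ones, and gives the proof.
Section~\ref{sec:examples} contains two examples outside the hypotheses of
\cite[Theorem~3.1]{KKA}, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

Our notation follows \cite{KKA}:
\begin{align*}
&\Sym^n,\ \Sym^n_+ : \text{the real symmetric $n\times n$ matrices, and the
positive semidefinite ones},\\
&\ip{A}{X}=\tr(AX)\quad (A,X\in\Sym^n),\qquad
\Gamma^n=\{xx^T : x\in\Real^n\}.
\end{align*}
A \emph{face} of a convex cone $\K$ is a convex subcone $\F$ such that
$Y,Z\in\K$ and $\alpha Y+\beta Z\in\F$ with $\alpha,\beta>0$ imply $Y,Z\in\F$.

\subsection{Conic-form QCQPs and their relaxations}

Given $Q,H\in\Sym^n$ and a cone $\mathbb{C}\subseteq\Sym^n_+$, we write
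$\COP(\mathbb{C},Q,H)$ for the problem
\[
\text{minimize }\ \ip{Q}{X}\quad\text{subject to}\quad
X\in\mathbb{C},\ \ \ip{H}{X}=1 .
\]
If $\mathbb{C}$ is convex, this is the convex relaxation of the conic-form QCQP
$\COP(\Gamma^n\cap\mathbb{C},Q,H)$. The relaxation is exact if some optimal
solution lies in $\Gamma^n$. Such a solution is also optimal for the QCQP,
whose feasible region is contained in that of the relaxation.

\subsection{Added quadratic inequalities}

For $B\in\Sym^n$ and $\BC\subseteq\Sym^n$, put
\begin{align*}
\J_0(B)&=\{X\in\Sym^n_+ : \ip{B}{X}=0\},\qquad
\J_+(B)=\{X\in\Sym^n_+ : \ip{B}{X}\ge0\},\\
\J_+(\BC)&=\{X\in\Sym^n_+ : \ip{B}{X}\ge0\ \ (B\in\BC)\}.
\end{align*}
Adding the inequalities $x^TBx\ge0$ $(B\in\BC)$ to a QCQP changes its
relaxation from $\COP(\G,Q,H)$ to $\COP(\G\cap\J_+(\BC),Q,H)$. We call these
the \emph{base problem} and the \emph{extended problem}, respectively.

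\section{Main Theorem}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $\G\subseteq\K\subseteq\Sym^n_+$ be convex cones and $\F$ a face of $\K$
containing $\G$. Let $Q,H\in\Sym^n$, and let $\BC$ be any subset of $\Sym^n$.
Under the four conditions below, $\COP(\G\cap\J_+(\BC),Q,H)$ is an exact convex
relaxation of $\COP(\Gamma^n\cap\G\cap\J_+(\BC),Q,H)$.
\end{theorem}

\begin{description}
\item[(C1)] The base problem is exact whenever it is solvable.
\item[(C2)] $\J_0(B)\subseteq\K$ and $\F\cap\J_0(B)\subseteq\G$ for all
$B\in\BC$.
\item[(C3)] $\F\cap\J_0(B)\subseteq\F\cap\J_+(B')$ for all distinct
$B,B'\in\BC$.
\item[(C4)$'$] The extended problem is solvable.
\end{description}

The proof is in Section~\ref{sec:proof}. Conditions (C1)--(C3) are those of
\cite[Theorem~3.1]{KKA}. That theorem further takes $\G$ and $\K$ closed and
$\BC=\{B^1,\dots,B^m\}$ finite. Its condition (C4) asks for an optimal solution
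$X$ of the extended problem together with $t\in\Real$ and $y_1,\dots,y_m\ge0$
such that
\begin{equation}\label{eq:kkt}
Y=Q-tH-\sum_{k=1}^m y_kB^k\in\G^*,\qquad
\sum_{k=1}^m y_k\ip{B^k}{X}=0,\qquad \ip{Y}{X}=0,
\end{equation}
where $\G^*$ is the dual cone of $\G$. Since (C4) includes (C4)$'$,
Theorem~\ref{thm:main} contains \cite[Theorem~3.1]{KKA} in full.

\subsection{Earlier arguments related to Theorem~\ref{thm:main}}

The proof in \cite{KKA} fixes one KKT point and asks whether an added
inequality is active there. It has four steps.
\begin{itemize}
\item[(a)] If one is active, the point is split into rank-$1$ terms by the
decomposition lemma of \cite{SZ,YZ}. That lemma is quoted, and is itself proved
by an iterative construction.
\item[(b)] One term is rescaled and shown to be feasible. It is then shown to
be optimal by checking both complementarity equations in \eqref{eq:kkt}.
\item[(c)] If none is active, \eqref{eq:kkt} is used again to show that the
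point solves the base problem, and (C1) is applied.
\item[(d)] The resulting rank-$1$ matrix may violate an added inequality. In
that event a longest feasible step toward it gives a new KKT point, to which
(a) and (b) are applied.
\end{itemize}

We ask instead whether an added inequality is active \emph{anywhere on a
sublevel set of the base problem}. If none is, the whole sublevel set is
feasible for the extended problem, and this replaces (c) and (d). If one is, we
write down a rank-$1$ matrix and a companion matrix on the opposite side of the
active point. Feasibility of the companion forces the rank-$1$ matrix to be
optimal, and this replaces the lemma in (a) and the multipliers in (b).

Some of the ingredients are known. The distinction between active and inactive
inequalities, and the way the face $\F$ yields feasibility, come from
\cite{KKA}. Diagonalizing a quadratic form and evaluating it at vectors of
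signs is the device in Ben-Tal and Nemirovski's proof of the S-lemma
\cite{BN}; see also \cite{NRT}. Moving in two opposite directions from an
optimal solution is familiar from rank bounds such as Pataki's \cite{Pataki},
although we need neither an extreme point nor an induction on the rank.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

By (C4)$'$, the extended problem has an optimal solution $\overline X$. Put
$\zeta=\ip{Q}{\overline X}$ and
\[
L=\{X\in\G : \ip{H}{X}=1,\ \ip{Q}{X}\le\zeta\}.
\]
This set is convex and contains $\overline X$.

\medskip
\noindent\emph{Case (i): $\ip{B}{X}\ne0$ for all $B\in\BC$ and $X\in L$.}
Each linear function $\ip{B}{\cdot}$ is nonnegative at $\overline X$ and has no
zero on the convex set $L$, so it is positive on $L$. Hence every point of $L$
is feasible for the extended problem, and so is optimal for it with value
$\zeta$. All other feasible points of the base problem have larger values.
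Thus $L$ is also the set of optimal solutions of the base problem, and by (C1)
it contains a rank-$1$ matrix.

\medskip
\noindent\emph{Case (ii): $\ip{B}{X}=0$ for some $B\in\BC$ and $X\in L$.}
Let $V=X^{1/2}P$, where $P$ is an orthogonal matrix diagonalizing
$X^{1/2}BX^{1/2}$. Then $X=VV^T$ and $V^TBV$ is diagonal. So for every
$s\in\{-1,1\}^n$, the vector $x=Vs$ satisfies
\begin{equation}\label{eq:signs}
x^TBx=\tr(V^TBV)=\ip{B}{X}=0,\qquad
nX-xx^T=V(nI-ss^T)V^T\in\Sym^n_+ .
\end{equation}
The average of $ss^T$ over all $s$ is $I$, so the average of $xx^T$ is $X$.
As $\ip{H}{X}=1$, we can fix $s$ with $x^THx\ge1$. Define
\begin{equation}\label{eq:R}
R=\frac{xx^T}{x^THx},\qquad R'=\frac{(n+1)X-R}{n}.
\end{equation}
Then $\ip{H}{R}=\ip{H}{R'}=1$. By \eqref{eq:signs} and $x^THx\ge1$, both
matrices lie in $\J_0(B)$, and hence in $\K$ by (C2). Since
$R+nR'=(n+1)X\in\G\subseteq\F$, both lie in the face $\F$. Now (C2) and (C3)
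give $\F\cap\J_0(B)\subseteq\G\cap\J_+(\BC)$, so both are feasible for the
extended problem. Therefore
\[
\ip{Q}{R}=(n+1)\ip{Q}{X}-n\ip{Q}{R'}\le(n+1)\zeta-n\zeta=\zeta,
\]
and $R$ is a rank-$1$ optimal solution of the extended problem. \qed

\begin{remark}
The vector $s$ can be found without enumeration. The matrix $M=V^THV$ has trace
$1$, so
\[
x^THx=s^TMs=1+2\sum_{j=2}^n s_j\sum_{i<j}M_{ij}s_i .
\]
Take $s_1=1$, and choose $s_2,\dots,s_n$ in turn so that each term of the outer
sum is nonnegative. Thus \eqref{eq:R} converts any optimal solution with an
active added inequality into a rank-$1$ optimal solution, without using $Q$.
\end{remark}

\section{Examples of exact SDP and DNN relaxations}\label{sec:examples}

In this section $H=\diag(0,\dots,0,1)$ and $\G=\F=\K$. The first example shows
that (C4)$'$ is strictly weaker than (C4), even when (C1)--(C3) hold. The
second has infinitely many added inequalities.

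\begin{example}
Let $n=2$, $\K=\Sym^2_+$ and $\BC=\{B\}$, with
\[
Q=\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad
B=\begin{pmatrix}-1&0\\0&0\end{pmatrix}.
\]
The base problem attains its minimum $0$ at $xx^T$ with $x=(-1,1)$, so (C1)
holds. Conditions (C2) and (C3) are trivial. The only feasible point of the
extended problem is $X=\diag(0,1)$, so (C4)$'$ holds. However, \eqref{eq:kkt}
would require a positive semidefinite $Y$ with $Y_{12}=1$ and $Y_{22}=0$, which
is impossible.
\end{example}

\begin{example}
Let $n\ge2$, let $\K=\{X\in\Sym^n_+ : X_{ij}\ge0\ (1\le i,j\le n)\}$ be the DNN
cone, and let $Q$ be positive definite. Write
$x=(u,z)\in\Real^{n-1}\times\Real$, and let $\BC$ consist of the matrices $B^a$
given by
\[
x^TB^ax=\|u-za\|^2-z^2/4\qquad (a\in\{1,2,3,\dots\}^{n-1}).
\]
The QCQP minimizes a convex quadratic function over the nonnegative orthant,
with an open ball of radius $1/2$ removed around each positive integer point.

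If $\left(\begin{smallmatrix}U&u\\u^T&1\end{smallmatrix}\right)$ is feasible for
the base problem, then $u\ge0$ and $U-uu^T\in\Sym^{n-1}_+$. Replacing $U$ by
$uu^T$ keeps it feasible and does not increase the objective, so (C1) holds.
The feasible region of the extended problem is closed and contains
$\diag(0,\dots,0,1)$. Its sublevel sets are bounded because $Q$ is positive
definite, so (C4)$'$ holds.

Suppose that $x^TB^ax=0$. Replacing $x$ by $-x$ if necessary, assume $z\ge0$.
Then $\|u-za\|=z/2$, which gives $u\ge0$ and $\|u-zb\|\ge z/2$ for every integer
point $b\ne a$. Hence $xx^T\in\K\cap\J_+(\BC)$. The construction in
\eqref{eq:signs} expresses every $X\in\J_0(B^a)$ as an average of such matrices
$xx^T$, so (C2) and (C3) hold. By Theorem~\ref{thm:main}, the DNN relaxation is
exact.
\end{example}

\section{Conclusions}\label{sec:concl}

The theorem of Kojima, Kim and Arima follows from one alternative on a sublevel
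set of the base problem. Either the added inequalities leave the set of optimal
solutions unchanged, or formula \eqref{eq:R} gives a rank-$1$ optimal solution.
No dual variable enters the argument. Consequently, under (C1)--(C3) and for
any number of added inequalities, the extended relaxation is exact if and only
if it is solvable.

\end{document}
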